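\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal High-probability Last-iterate Rates for Nonlinear SGD Under Heavy-tailed Noise, Without Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the last iterate of stochastic gradient descent (SGD) with a bounded nonlinearity, such as sign, clipping or normalization, under symmetric noise that need not have any moments. For strongly convex costs, Armacki et al.\ proved the rate $\mathcal O(\log(1/\beta)\,t^{-\zeta})$ with probability $1-\beta$, where $\zeta<1$ shrinks with the dimension and the condition number. We raise the exponent to $1$, changing only the step-sizes and using no knowledge of the cost, the noise or $\beta$. First, a deterministic schedule that knows only the horizon $T$ attains $\mathcal O(\log(1/\beta)/T)$ on all smooth Polyak--\L ojasiewicz costs, for $\log(1/\beta)$ up to order $T/\log^2T$. For sign SGD with i.i.d.\ noise coordinates and a $\mu$-strongly convex cost, its squared error matches the minimax rate $(d+\log(1/\beta))/(\mu^2T)$, up to a price for not knowing $\mu$ that is independent of $T$ and $\beta$. We characterize exactly which prices deterministic schedules can achieve. Second, without a horizon, no deterministic schedule attains mean-squared error $\mathcal O(1/t)$ on all problems, but a simple adaptive rule does. Its high-probability bound is optimal up to an arbitrarily slowly growing function of $\log(1/\beta)$.
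\end{abstract}

\section{Introduction}

In streaming learning, each sample is used for one model update and then discarded. The task is to solve
\[
\min_{x\in\R^d}f(x)
\]
from noisy gradients $\nabla f(x)+z$ of the population loss $f$. When $z$ is heavy-tailed, a common remedy is to pass each gradient through a bounded map. Armacki et al.~\cite{A23} analyzed a broad class of such maps under symmetric noise. Their main result \cite[Theorem~3]{A23} concerns $L$-smooth, $\mu$-strongly convex costs and step-sizes $a/(t+2)^\delta$, with $\delta\in(1/2,1)$. It states that, with probability at least $1-\beta$,
\begin{equation}\label{eq:old}
\|x_t-x^\star\|^2=\mathcal O\big(\log(e/\beta)\,t^{-\zeta}\big).
\end{equation}
The method needs no tuning, but the exponent $\zeta\le2\delta-1$ depends on the problem. For sign SGD it is at most of order $\mu/(L\sqrt d)$ \cite[Example~4]{A23}.

The classical route to the rate $1/t$ is the step-size $a/t$. This requires $a$ to exceed a threshold determined by $\mu$ and by the noise distribution, neither of which is usually known. We show that the rate $1/t$ can be reached without this knowledge. Table~\ref{tab} summarizes the results.

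\begin{table}[ht]
\centering\small
\caption{Last-iterate rates for smooth, strongly convex costs. Here $\ell=\log(5/\beta)$, $K$ is a constant, and $\omega$ grows as slowly as the user wishes. The theorems specify the range of $\beta$.}\label{tab}
\begin{tabular}{lllll}
\toprule
Work & Nonlinearity & Noise & Must know & Rate\\
\midrule
\cite{Liu26} & clipping & $p$-th moment & parameters, $T,\beta$ & $(\ell/T)^{2-2/p}$\\
\cite{Puchkin} & clipped median of means & structured & parameters, $T,\beta$ & $\widetilde{\mathcal O}(1/T)$\\
\cite{A23,A24a} & general & symmetric & nothing & $\ell\,t^{-\zeta}$\\
\cite{A24b} & general & symmetric & nothing & $t^{-1+\epsilon}$, in mean\\
\midrule
Theorem~\ref{thm:poly} & general & symmetric & nothing & $\ell\,t^{-1+\epsilon}$\\
Theorem~\ref{thm:main} & general & symmetric & $T$ & $\ell/T$\\
Theorem~\ref{thm:any} & general & symmetric & nothing & $\ell\,\omega(K\ell)/t$\\
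\bottomrule
\end{tabular}
\end{table}

\paragraph{Literature review.}
Nonlinear stochastic approximation under symmetric noise goes back to Polyak and Tsypkin~\cite{PT}. Jakoveti\'c et al.~\cite{Jak} introduced the present framework and proved mean-squared error bounds and asymptotic normality. A revision of \cite{A23} removes its moment assumption but keeps the exponent $\zeta$ \cite{A24a}. The work \cite{A24b} reaches every exponent below $1$ in mean square, and \cite{A25} obtains the high-probability rate $\widetilde{\mathcal O}(t^{-1/2})$ for non-convex costs. When the problem parameters are known, Puchkin et al.~\cite{Puchkin} obtain $\widetilde{\mathcal O}(1/T)$ with a median-of-means estimator. Under a moment bound of order $p\in(1,2]$ and no symmetry, tuned clipping has exponent $2-2/p$ \cite{Sadiev,Liu26}.

Adaptation to an unknown $\mu$ has mostly been studied for linear SGD. Exponentially decaying step-sizes give $\mathcal O(\log^2T/T)$ in expectation under a variance bound \cite{LZO}. A step-size search gives $1/T$ up to doubly logarithmic factors for bounded gradients \cite{CH}. The robustness of annealing to mistuning is studied in \cite{AK}, and the role of a known horizon for the last iterate in \cite{JNN,KS}.

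Several of our tools have precedents. Our schedule is a form of step decay \cite{Ge} with unequal phases. Such phases were used in \cite{Pan} for quadratics with a known spectrum, and dividing time among guesses by summable weights is the idea of universal search \cite{Levin}. Choosing step-sizes from the distance travelled follows \cite{Pesme}. Our concentration argument uses exponential drift analysis \cite{Hajek,Harvey} and absorbs the noise into the descent term as in \cite{LNNEN,A25}.

\paragraph{Contributions.}
\begin{itemize}
\item For the step-sizes of \cite{A23}, we show that the true exponent is $\delta$, on all Polyak--\L ojasiewicz (PL) costs (Theorem~\ref{thm:poly}). This is a high-probability counterpart of \cite{A24b}.
\item Our main result is a deterministic schedule with rate $\mathcal O(\log(1/\beta)/T)$ for every nonlinearity in the class (Theorem~\ref{thm:main}). It estimates nothing and loses no logarithm of $T$. To our knowledge, this rate was not known in this framework.
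\item We give a horizon-free rule with rate $1/t$ at every time (Theorem~\ref{thm:any}).
\item We prove a matching minimax lower bound, determine the price of an unknown $\mu$, and show that a horizon-free rule cannot be deterministic (Theorem~\ref{thm:lower}).
\end{itemize}

\paragraph{Paper organization.}
Section~\ref{sec:frame} describes the method, Section~\ref{sec:main} gives the upper bounds, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:end} lists what remains open. The lemmas are proved in the Appendix.

\paragraph{Notation.}
Norms are Euclidean. We write $f^\star=\inf f$, $F=f-f^\star$ and $\ell_\beta=\log(5/\beta)$ for $\beta\in(0,1)$. Unless stated otherwise, the positive constants $K,c,T_0$ may depend on the problem and on the inputs of the method, but never on $t$, $T$ or $\beta$.

\section{Proposed Framework}\label{sec:frame}

Starting from a deterministic $x_0$, nonlinear SGD performs the update
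\begin{equation}\label{eq:sgd}
x_{t+1}=x_t-\alpha_t\Psi\big(\nabla f(x_t)+z_t\big).
\end{equation}
The step-size $\alpha_t\ge0$ is measurable with respect to $\F_t=\sigma(z_0,\dots,z_{t-1})$.

\begin{assump}\label{as:psi}
The Borel map $\Psi:\R^d\to\R^d$ is odd, satisfies $\|\Psi\|\le C$, and is monotone, i.e., $\ip{\Psi(u)-\Psi(v)}{u-v}\ge0$. Moreover, $\inf_{\|u\|\ge r}\ip{\Psi(u)}u>0$ for every $r>0$.
\end{assump}

This contains both classes of \cite{A23}.
\begin{enumerate}
\item \emph{Component-wise maps} apply to each coordinate a bounded, odd, non-decreasing function that is positive on $(0,\infty)$. Examples are sign, component-wise clipping and quantization.
\item \emph{Joint maps} have the form $u\mathcal N(\|u\|)$, with $s\mathcal N(s)$ bounded, positive and non-decreasing for $s>0$. They are monotone, being subgradients of the convex function $\int_0^{\|u\|}s\mathcal N(s)\,ds$. Examples are clipping and normalization.
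\end{enumerate}

We now define the step-sizes. Fix any $a>0$ and positive weights $(\pi_j)_{j\ge1}$ with
\[
\sum_j\pi_j=1,\qquad \tfrac13\le\pi_{j+1}/\pi_j\le2.
\]
The \emph{default weights} are $\pi_j=1/(j(j+1))$. Put $h_j=2^j/\pi_j$, so that $h_j\le h_{j+1}\le6h_j$. Let $J(n)$ be the largest $j$ with $h_j\le\sqrt n$, or $1$ if there is none.

\begin{definition}[Ladder]
For $1\le J\le J(n)$, the schedule $\mathrm{Ladder}(n,J)$ divides $n$ steps into \emph{rungs} $j=J,J-1,\dots,1$, run in this order. Rung $j\ge2$ has $m_j=\lfloor\pi_jn\rfloor$ steps, and rung $1$ has the remaining $m_1$ steps. The step-size on rung $j$ is $a2^j/m_j$.
\end{definition}

If $h_j\le\sqrt n$, then $\pi_jn\ge2\sqrt n$. Hence $m_j\ge\pi_jn/2$ on every rung, and
\begin{equation}\label{eq:rung}
\text{the step-sizes of rung $j$ sum to $a2^j$, and each is at most $2ah_j/n$.}
\end{equation}
All step-sizes are at most $2a/\sqrt n$. The idea is that each high rung erases the error left by the previous one. The final error is then set by the lowest rung able to do so, and that rung receives a share of the time that does not vanish as $n$ grows.

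When there is no horizon, we run ladders of doubling length and choose their heights from the data.

\begin{definition}[Anytime rule]
Use the default weights. Fix a non-decreasing, unbounded function $\omega$ on $[0,\infty)$ with $4\le\omega(u)\le4+\log(1+u)$. Set $\alpha_0=0$, $n_k=2^k$ and $\Delta_k=\|x_{n_k}-x_{n_{k-1}}\|$. In epoch $k\ge0$, i.e., for $n_k\le t<2n_k$, run $\mathrm{Ladder}(n_k,J_k)$, where $J_0=1$ and, for $k\ge1$,
\[
J_k=\begin{cases}
J(n_k),&\Delta_k>k^{-2},\\
\max\{j\le J(n_k):h_j\le\omega(n_k\Delta_k^2)\},&\Delta_k\le k^{-2}.
\end{cases}
\]
\end{definition}

The maximum exists because $h_1=4$. The rule stores one extra vector and uses no extra gradients.

\section{Main Results}\label{sec:main}

We first reduce \eqref{eq:sgd} to a scalar drift inequality. We then treat polynomial step-sizes, the ladder and the anytime rule in turn.

\subsection{Preliminaries}

\begin{assump}\label{as:f}
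The cost is bounded below, $\nabla f$ is $L$-Lipschitz, and the PL inequality $\|\nabla f\|^2\ge2\mu F$ holds for some $0<\mu\le L$.
\end{assump}

A $\mu$-strongly convex cost satisfies the PL inequality, and also $\|x-x^\star\|^2\le2F(x)/\mu$. In that case our bounds on $F$ also bound the quantity in \eqref{eq:old}.

\begin{assump}\label{as:z}
The vectors $z_t$ are i.i.d., with an even density $p$ such that $p(z)\ge p_0$ for $\|z\|\le B_0$, for some $p_0,B_0>0$.
\end{assump}

As in \cite{A23}, define $\Phi(g)=\E\Psi(g+z_0)$ and $e_t=\Phi(\nabla f(x_t))-\Psi(\nabla f(x_t)+z_t)$. The next lemma extends \cite[Lemmas~3.1 and~3.2]{A24a} to all maps in Assumption~\ref{as:psi}.

\begin{lemma}\label{lm:phi}
Under Assumptions~\ref{as:psi} and~\ref{as:z}, there are $\eta,\xi>0$ and $0<\sigma\le C$ such that, for all $g,v\in\R^d$,
\begin{equation}\label{eq:phi}
\ip{\Phi(g)}g\ge\eta\min\{\|g\|^2,\xi\|g\|\},\qquad
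\E\big[e^{\ip v{e_t}}\mid\F_t\big]\le e^{\sigma^2\|v\|^2/2}.
\end{equation}
\end{lemma}

From now on, $\eta,\xi,\sigma$ are any positive constants satisfying \eqref{eq:phi}.

\begin{remark}
The density in \cite{A23} is only said to be positive near zero. Some uniformity is needed there as well. For sign in one dimension, with $p(z)=|z|$ on $0<|z|\le1$ and $p(0)=1$, one gets $\Phi'(0)=0$, contrary to \cite[Lemma~3.2]{A23}. We use the lower bound on $p$ only to prove \eqref{eq:phi}.
\end{remark}

\begin{example}\label{ex}
Let $\Psi$ be the sign map, and let the noise coordinates be independent with density $\rho(z)=(1+|z|)^{-3}$. This is an infinite-variance case of \cite[Example~1]{A23}. Then $\Phi$ applies to each coordinate the odd function with $\phi(s)=1-(1+s)^{-2}$ for $s\ge0$. We have $\frac34\min\{s,1\}\le\phi(s)\le2s$ and $\phi'(0)=2$. Since $\min\{g_i^2,|g_i|\}\ge g_i^2\min\{1,1/\|g\|\}$, we may take $\eta=3/4$ and $\xi=1$ in every dimension. Also $C^2=d$, and $\sigma=1$ by independence and Fact~\ref{f:hoeff}.
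\end{example}

Because $\Psi$ is bounded, $F$ does not contract at a fixed rate far from the optimum. The proof of \eqref{eq:old} handles this with a worst-case bound on the gradient along the whole path, which is the source of the exponent $\zeta$. We instead use the potential
\[
V(x)=\frac{\xi^2}L\Big(\sqrt{1+2LF(x)/\xi^2}-1\Big),
\qquad\text{so that}\qquad F=V+\frac{LV^2}{2\xi^2}.
\]

\begin{definition}
A non-negative adapted process $(V_t)$ satisfies the \emph{drift condition} with positive constants $(\gamma,\bar v,B,\nu)$ if, for every $\lambda\ge0$ with $\lambda\nu\alpha_t\le1$,
\begin{equation}\label{eq:drift}
\E\big[e^{\lambda V_{t+1}}\mid\F_t\big]\le
\exp\Big(\lambda\big[V_t-2\gamma\alpha_t\min\{V_t,\bar v\}+\gamma B\alpha_t^2\big]\Big).
\end{equation}
\end{definition}

\begin{lemma}\label{lm:pot}
Under Assumptions~\ref{as:psi}--\ref{as:z}, $V$ is $\xi$-Lipschitz and $\sqrt V$ is $\sqrt{L/2}$-Lipschitz. The process $V_t=V(x_t)$ satisfies the drift condition with
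\[
\gamma=\frac{\eta\mu}4,\qquad \bar v=\frac{\xi^2}{\sqrt{2\mu L}},\qquad
B=\frac{2LC^2}{\eta\mu},\qquad \nu=\frac{\sigma^2}\eta.
\]
\end{lemma}

Let $W(v,\tau)$ be the solution at time $\tau$ of $\dot w=-\min\{w,\bar v\}$, $w(0)=v\ge0$. Fact~\ref{f:flow} lists its properties; in particular, $W(v,\tau)\le v\min\{1,e^{v/\bar v-\tau}\}$. Put $\alpha_\star=\min\{1/\gamma,\bar v/(B+\nu)\}$. The next lemma shows that $V_t$ exceeds this flow by an amount proportional to the largest step-size, however long the run is.

\begin{lemma}\label{lm:block}
Let $(V_t)$ satisfy the drift condition. Suppose that the step-sizes for $s\le t<s'$ are deterministic and at most $\bar\alpha\in(0,\alpha_\star]$. Then, for any $\ell>0$, with probability at least $1-2e^{-\ell}$ given $\F_s$,
\[
V_{s'}\le W\Big(V_s,\ \gamma\sum_{t=s}^{s'-1}\alpha_t\Big)+\bar\alpha(B+\nu\ell).
\]
\end{lemma}

\subsection{Polynomial Step-sizes}

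\begin{theorem}\label{thm:poly}
Let Assumptions~\ref{as:psi}--\ref{as:z} hold and let $\alpha_t=a/(t+2)^\delta$, with $a>0$ and $\delta\in(0,1)$. There is $K$ such that, for all $t\ge1$ and $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
F(x_t)\le K\big(\ell_\beta t^{-\delta}+\ell_\beta^2t^{-2\delta}\big).
\]
\end{theorem}

\begin{remark}
The exponent $\delta$ exceeds $2\delta-1\ge\zeta$. By Theorem~\ref{thm:lower}(c) it cannot be improved, so reaching the exponent $1$ requires other step-sizes.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Fix $\varepsilon\in(0,1/2]$ with $\xi C\varepsilon^{1-\delta}\le(1-\delta)\gamma\bar v/8$, and let $s=\lfloor\varepsilon t\rfloor$. Since $V$ is $\xi$-Lipschitz,
\[
V_s\le V_0+\frac{\xi Ca(\varepsilon t)^{1-\delta}}{1-\delta}\le V_0+\frac{\gamma\bar va}8t^{1-\delta}.
\]
The step-sizes on $[s,t)$ sum to at least $at^{1-\delta}/4$ and are at most $\bar\alpha=a(\varepsilon t)^{-\delta}$. For large $t$, Lemma~\ref{lm:block} gives, with probability at least $1-\beta$,
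\[
V_t\le V_s\exp\big(V_0/\bar v-\gamma at^{1-\delta}/8\big)+\bar\alpha(B+\nu\ell_\beta)\le K\ell_\beta t^{-\delta}.
\]
For the finitely many other $t$, $V_t$ is bounded deterministically. Now use $F=V+LV^2/(2\xi^2)$.
\end{proof}

\subsection{The Optimal Rate}

Define the critical rung and its \emph{price} by
\[
j_\star=\min\{j\ge1:\gamma a2^j\ge8\},\qquad
\Gamma=a\eta\mu\,h_{j_\star}\le\frac{\max\{64,\,2a\eta\mu\}}{\pi_{j_\star}}.
\]
The method knows neither quantity.

\begin{lemma}\label{lm:ladder}
Let $(V_t)$ satisfy the drift condition. Suppose that, from time $s$, the step-sizes are deterministic and form rungs $J,\dots,1$ obeying \eqref{eq:rung}. Let $\ell\ge1$ and assume
\begin{equation}\label{eq:cond}
2ah_J/n\le\alpha_\star,\qquad 96\big(B+\nu(\ell+J)\big)\le\gamma\bar v\,n\min_{j\le J}\pi_j.
\end{equation}
Fix an integer $q\ge j_\star$ and a time $s'$ between the end of rung $\min\{q,J\}$ and the end of rung $1$, inclusive. Then, with probability at least $1-4e^{-\ell}$ given $\F_s$,
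\[
V_{s'}\le W(V_s,\gamma a2^J)+4ah_q(B+\nu\ell)/n.
\]
\end{lemma}

The last term does not depend on the height $J$. This is the key to our main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:psi}--\ref{as:z} hold, and run \eqref{eq:sgd} with $\mathrm{Ladder}(T,J(T))$, for any $a>0$ and any weights as in Section~\ref{sec:frame}. There are $T_0$ and $c$ such that the following hold for $T\ge T_0$.
\begin{enumerate}
\item[(a)] If $\ell_\beta\le cT\min_{j\le J(T)}\pi_j$, then with probability at least $1-\beta$,
\[
f(x_T)-f^\star\le\frac{6\Gamma}{\eta^2\mu T}\Big(\frac{2L}\mu C^2+\sigma^2\ell_\beta\Big).
\]
\item[(b)] Suppose also that $f$ is $\mu$-strongly convex and that $\Phi(g)=\eta_0g+o(\|g\|)$ as $g\to0$, for a scalar $\eta_0$. If $\ell_\beta\le c\sqrt T$, then with probability at least $1-\beta$,
\[
\|x_T-x^\star\|^2\le\frac{20\Gamma\,(C^2+\sigma^2\ell_\beta)}{\eta^2\mu^2T}.
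\]
\end{enumerate}
\end{theorem}

\begin{remark}
With the default weights, part (a) covers $\ell_\beta$ up to order $T/\log^2T$. If $a\le16/(\eta\mu)$, then $\Gamma\le64j_\star(j_\star+1)$, where $j_\star=\lceil\log_2(32/(a\eta\mu))\rceil$. Thus a well-chosen $a$ makes $\Gamma$ an absolute constant, and an $a$ that is too small costs only a squared logarithm of the mismatch.
\end{remark}

\begin{remark}
In Example~\ref{ex}, part (b) gives $\|x_T-x^\star\|^2\le36\Gamma(d+\ell_\beta)/(\mu^2T)$. By Theorem~\ref{thm:lower}(a), this is optimal in $T$, $\beta$, $d$ and $\mu$, up to a factor of order $\Gamma$.
\end{remark}

\begin{remark}
We always have $V_T\le V_0+2a\xi C\sqrt T$, so $F(x_T)\le KT$. For any weights, part (a) covers $\ell_\beta\le c\sqrt T$. Integrating the tail bound, and using $1+\log5<3$, therefore gives
\begin{equation}\label{eq:mse}
\limsup_{T\to\infty}T\,\E F(x_T)\le\frac{6\Gamma}{\eta^2\mu}\Big(\frac{2L}\mu C^2+3\sigma^2\Big).
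\end{equation}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $J=J(T)$ and $\ell=\ell_\beta$. For large $T$ we have $2\le J\le\log_2T$, $h_J\le\sqrt T$ and $T\min_{j\le J}\pi_j\ge2\sqrt T$. Also $\sqrt T<h_{J+1}\le8^Jh_1$, so
\begin{equation}\label{eq:top}
2^J\ge(\sqrt T/h_1)^{1/3}.
\end{equation}

(a) Condition \eqref{eq:cond} holds with $n=T$ if $T_0$ is large and $c$ is small. By \eqref{eq:top},
\[
W(V_0,\gamma a2^J)\le V_0\exp(V_0/\bar v-\gamma a2^J)=o(1/T).
\]
Lemma~\ref{lm:ladder} with $q=j_\star$ then gives $V_T\le5ah_{j_\star}(B+\nu\ell)/T$, with probability at least $1-4e^{-\ell}$. Since $\ell\le cT$, we may assume that this bound is at most $2\xi^2/(5L)$. Then $F(x_T)\le6V_T/5$. Substituting the values of $B$, $\nu$ and $\Gamma$ proves (a).

(b) By \eqref{eq:phi}, $\eta_0\ge\eta$. Strong convexity and the bound $\|\nabla f(x)\|\le L\|x-x^\star\|$ then give an $r>0$ such that
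\[
\ip{\Phi(\nabla f(x))}{x-x^\star}\ge2\gamma\|x-x^\star\|^2
\qquad\text{whenever }\|x-x^\star\|\le r.
\]
Let $s=m_J$ be the end of the top rung. For $t\ge s$, let $G_t$ be the event that $\|x_u-x^\star\|\le r$ for all $s\le u\le t$.

For each $t\in[s,T]$, apply Lemma~\ref{lm:block} on $[0,t)$ with $\bar\alpha=2a/\sqrt T$ and confidence parameter $c'\sqrt T$. This bounds $V_t$ by $2a\nu c'+o(1)$, uniformly in $t$. For small $c'$ and large $T$, that bound implies $\|x_t-x^\star\|\le r$. Hence $\mathbb P(G_T^c)\le2Te^{-c'\sqrt T}\le e^{-\ell}$, provided $c\le c'/2$ and $T$ is large.

Put $U_t=\|x_t-x^\star\|^2\mathbf 1_{G_t}$. Outside $G_t$ we have $U_t=U_{t+1}=0$. On $G_t$,
\[
U_{t+1}\le(1-4\gamma\alpha_t)U_t+2\alpha_t\ip{x_t-x^\star}{e_t}+C^2\alpha_t^2.
\]
By \eqref{eq:phi}, the noise term has conditional log-moment generating function at most $2\lambda^2\alpha_t^2\sigma^2U_t$. This is at most $2\lambda\gamma\alpha_tU_t$ when $\lambda\alpha_t\sigma^2\le\gamma$. Thus $(U_t)_{t\ge s}$ satisfies the drift condition with constants $(\gamma,r^2,C^2/\gamma,\sigma^2/\gamma)$.

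Apply Lemma~\ref{lm:ladder} to $U$ on rungs $J-1,\dots,1$. Condition \eqref{eq:cond} holds for the new constants after adjusting $c$ and $T_0$. Using \eqref{eq:top}, we get, with probability at least $1-4e^{-\ell}$,
\[
U_T\le r^2e^{-\gamma a2^{J-1}}+\frac{4ah_{j_\star}(C^2+\sigma^2\ell)}{\gamma T}
\le\frac{20\Gamma(C^2+\sigma^2\ell)}{\eta^2\mu^2T}.
\]
On $G_T$ we have $U_T=\|x_T-x^\star\|^2$. The total failure probability is at most $5e^{-\ell}=\beta$.
\end{proof}

\subsection{Unknown Horizon}

\begin{theorem}\label{thm:any}
Let Assumptions~\ref{as:psi}--\ref{as:z} hold, let $f$ be $\mu$-strongly convex, and run \eqref{eq:sgd} with the anytime rule. There are $K$ and $c$ such that, for all $t\ge2$ and $\ell_\beta\le ct/\log^4t$, each of the following holds with probability at least $1-\beta$.
\begin{enumerate}
\item[(a)] $\|x_t-x^\star\|^2\le K\ell_\beta\,\omega(K\ell_\beta)/t$.
\item[(b)] $\|x_t-x^\star\|^2\le K_\varepsilon\ell_\beta/t$, provided $(1+\varepsilon)2^k\le t\le2^{k+1}$ for some $k$. Here $\varepsilon\in(0,1)$ is arbitrary, and $K_\varepsilon$ does not depend on $t$ or $\beta$.
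\end{enumerate}
\end{theorem}

\begin{remark}
The extra factor in (a) depends on $\beta$ but not on $t$. Since $\|x_t-x^\star\|^2=\mathcal O(t)$ surely, integration gives $\E\|x_t-x^\star\|^2=\mathcal O(1/t)$. By (b), the most recent stored iterate $x_{n_k}$ is an anytime estimator with the exact rate $\ell_\beta/t$. A slower $\omega$ makes the constants larger, through the number $u_\star$ below.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Let $Z_k=V(x_{n_k})$, $Y_k=n_kZ_k$ and $\Lambda_k=c_0n_k/k^4$, for a small $c_0\in(0,1/2)$. In Steps 1--3 we assume $1\le\ell\le2\Lambda_k$. Decreasing $c_0$ then forces $k$ to be as large as we need. The constants $K_1,K_2,K_3$ do not depend on $c_0$.

Given the past at the start of an epoch, its step-sizes are deterministic, so Lemmas~\ref{lm:block} and~\ref{lm:ladder} apply conditionally. For large $k$ we have $J(n_k)\le k/2$, so all weights in use are at least $k^{-2}$. Hence \eqref{eq:cond} holds in epochs $k-1$ and $k$. With $K_1=4ah_{j_\star}(B+\nu)$, each of the two inequalities
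\begin{equation}\label{eq:epoch}
Z_{i+1}\le W(Z_i,\gamma a2^{J_i})+K_1\ell/n_i,\qquad i\in\{k-1,k\},
\end{equation}
fails with probability at most $4e^{-\ell}$.

\emph{Step 1: a short displacement certifies a small error.}
Suppose that \eqref{eq:epoch} holds for $i=k-1$ and that $\Delta_k\le k^{-2}$. With $\theta=1-e^{-2\gamma a}$, Fact~\ref{f:flow}(iii) gives
\[
\theta\min\{Z_{k-1},\bar v\}\le Z_{k-1}-Z_k+2K_1\ell/n_k.
\]
The right side is at most $\xi k^{-2}+2K_1k^{-4}<\theta\bar v$, so the minimum equals $Z_{k-1}$. Since $\sqrt V$ is Lipschitz,
\[
Z_{k-1}-Z_k\le\sqrt{2LZ_{k-1}}\,\Delta_k\le\tfrac\theta2Z_{k-1}+\tfrac L\theta\Delta_k^2.
\]
These two displays bound $Z_{k-1}$. As $Z_k\le Z_{k-1}+2K_1\ell/n_k$, we obtain
\begin{equation}\label{eq:cert}
Y_k\le K_2(n_k\Delta_k^2+\ell).
\end{equation}

\emph{Step 2: a crude bound.}
We always have $\alpha_t\le3a/\sqrt t$ for $t\ge1$. For $s=\lceil\ell\rceil\le n_k$, this gives $V_s\le V_0+6a\xi C\sqrt s$. Take $\lambda=\sqrt s/(3a\nu)$, drop the descent term in \eqref{eq:drift}, and iterate. Since $\sum_{t=1}^{n_k-1}1/t\le k$, we get $\E e^{\lambda(Z_k-V_s)}\le e^{9\lambda\gamma Ba^2k}$. By Markov's inequality, with probability at least $1-e^{-\ell}$,
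\begin{equation}\label{eq:crude}
Z_k\le V_s+9\gamma Ba^2k+\ell/\lambda\le K_3(k+\sqrt\ell).
\end{equation}

\emph{Step 3: one epoch.}
Both \eqref{eq:epoch} and \eqref{eq:crude} hold with probability at least $1-9e^{-\ell}$. We claim that, on this event and for a suitable $K_4$,
\begin{equation}\label{eq:rec}
Y_{k+1}\le\tfrac14\min\{Y_k,K_4\Lambda_k\}+K_4\ell.
\end{equation}
Fix $u_\star$ with $\omega(u_\star)\ge h_{j_\star}$, and write $\tau=\gamma a2^{J_k}$. There are three cases.
\begin{itemize}
\item Suppose $\Delta_k>k^{-2}$. Then $h_{J_k+1}>\sqrt{n_k}$, which gives $2^{J_k}\ge\sqrt{n_k}/k^2$ for $k\ge8$. For small $c_0$ and large $k$, \eqref{eq:crude} implies $Z_k\le\bar v\tau/2$. Hence $W(Z_k,\tau)\le\bar v\tau e^{-\tau/2}/2\le1/n_k$, and $Y_{k+1}\le2+2K_1\ell$.
\item Suppose $\Delta_k\le k^{-2}$ and $n_k\Delta_k^2<u_\star$. By \eqref{eq:cert},
$Y_{k+1}\le2Y_k+2K_1\ell\le2K_2(u_\star+\ell)+2K_1\ell$.
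\item Suppose $\Delta_k\le k^{-2}$ and $n_k\Delta_k^2\ge u_\star$. For large $k$ this gives $J_k\ge j_\star$, so $\tau\ge8$. By \eqref{eq:cert}, $Z_k\le2K_2k^{-4}\le\bar v$. Hence $Y_k\le2K_2\Lambda_k/c_0$ and $Y_{k+1}\le2e^{-8}Y_k+2K_1\ell$.
\end{itemize}
Each case gives \eqref{eq:rec}.

\emph{Step 4: induction over epochs.}
We show that
\begin{equation}\label{eq:check}
\mathbb P(Y_k>2K_4\ell)\le18e^{-\ell}\qquad\text{for all }k\ge1,\ 1\le\ell\le\Lambda_k.
\end{equation}
This is vacuous for $k=1$. Assume it for $k$, and let $1\le\ell\le\Lambda_{k+1}\le2\Lambda_k$. If $2\ell>\Lambda_k$, then \eqref{eq:rec} already implies $Y_{k+1}\le2K_4\ell$. Otherwise, the hypothesis at $2\ell$ gives $Y_k\le4K_4\ell$, and \eqref{eq:rec} again implies $Y_{k+1}\le2K_4\ell$. The failure probability is at most $18e^{-2\ell}+9e^{-\ell}\le18e^{-\ell}$.

\emph{Step 5: times inside an epoch.}
Let $n_k\le t\le2n_k$ and $\ell=\log(40/\beta)\le3\ell_\beta$. For small $c$, \eqref{eq:check} applies to both $k-1$ and $k$. So $Z_{k-1},Z_k\le4K_4\ell/n_k$ with probability at least $1-36e^{-\ell}$. On this event, strong convexity gives $\Delta_k^2\le K_5\ell/n_k$. For small $c$ this is at most $k^{-4}$, and hence $h_{J_k}\le\omega(K_5\ell)$. By Lemma~\ref{lm:block}, except with probability $2e^{-\ell}$,
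\begin{equation}\label{eq:inside}
V_t\le Z_k+2ah_{J_k}(B+\nu\ell)/n_k.
\end{equation}
Therefore $V_t\le K\ell\,\omega(K_5\ell)/t$.

For (b), let $q=\max\{j_\star,\lceil1/\varepsilon\rceil\}\ge2$. If $J_k\le q$, use \eqref{eq:inside}. Otherwise rung $q$ ends within $n_k\sum_{j\ge q}\pi_j=n_k/q\le\varepsilon n_k$ steps, and Lemma~\ref{lm:ladder} applies at time $t$. Either way, $V_t\le Z_k+4ah_q(B+\nu\ell)/n_k$, except with probability $4e^{-\ell}$.

In both parts the total failure probability is at most $40e^{-\ell}=\beta$. Both bounds on $V_t$ are uniformly bounded in the stated range of $\beta$, because $\omega$ grows at most logarithmically. Hence $\|x_t-x^\star\|^2\le\frac2\mu V_t\big(1+LV_t/(2\xi^2)\big)$ completes the proof.
\end{proof}

\section{Analytical Study of Optimality}\label{sec:lower}

In this section the noise is that of Example~\ref{ex}. For $\mu>0$, let $M_t(\mu)=\E(x_t-1/\mu)^2$ be the error of sign SGD in one dimension, on the cost $\frac\mu2(x-1/\mu)^2$, started at $x_0=0$.

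\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] There is an absolute constant $c>0$ with the following property. Let $d,T\ge1$, $\mu>0$ and $0<\beta\le1/22$. For any algorithm that outputs $\hat x$ after $T$ gradient queries, there is a cost $\frac\mu2\|x-x^\star\|^2$ on which, with probability at least $\beta$,
\[
\|\hat x-x^\star\|^2\ge\frac{c\,(d+\log(1/\beta))}{\mu^2T}.
\]
\item[(b)] Let $Q_1,Q_2,\ldots>0$. There exist uniformly bounded deterministic schedules $(\alpha_{t,T})_{t<T}$, one for each horizon, and a single constant $K$ such that
\[
\limsup_{T\to\infty}T\,4^{-j}M_T(2^{-j})\le KQ_j\qquad\text{for all }j\ge1
\]
if and only if $\sum_j1/Q_j<\infty$.
\item[(c)] For every deterministic sequence $(\alpha_t)_{t\ge0}$, there is $\mu\in(0,1]$ with $\sup_ttM_t(\mu)=\infty$. For the step-sizes of Theorem~\ref{thm:poly}, $\limsup_tt^\delta M_t(\mu)>0$ for every $\mu>0$.
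\end{enumerate}
\end{theorem}

\begin{remark}
In (b), $Q_j$ is the price relative to the minimax rate at $\mu=2^{-j}$. A price of order $\log(1/\mu)$ is impossible, while $\log^{1+\epsilon}(1/\mu)$ is possible. The proof shows that ladders attain every achievable price.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Draw $x^\star$ uniformly from $\{-u,u\}^d$. Each query is equivalent to observing $z_t-\mu x^\star$. As $\log\rho$ is $3$-Lipschitz, flipping one coordinate of $x^\star$ changes the log-likelihood of one observation by at most $6\mu u$. By Fact~\ref{f:test}, the divergence for $T$ observations is at most $D=18T\mu^2u^2$, and each coordinate of $\hat x$ has the wrong sign with probability at least $e^{-D}/4$. Here zero counts as wrong. Each wrong sign adds at least $u^2$ to the error.

Choosing $D=\log(1/(4\beta))$ gives error at least $\log(1/(4\beta))/(18\mu^2T)$ with probability at least $\beta$. Choosing $D=1$ makes the expected fraction of wrong signs at least $1/11$. That fraction is then at least $1/22$ with probability at least $1/22$, giving error at least $d/(396\mu^2T)$. Use the choice with the larger error, and fix a value of $x^\star$ for which the probability is at least its average.

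For the other parts, the bound $|\phi(s)|\le2|s|$ gives, for deterministic step-sizes,
\begin{equation}\label{eq:low}
M_{t+1}(\mu)\ge(1-4\mu\alpha_t)M_t(\mu)+\alpha_t^2.
\end{equation}

(b) Suppose that $\sum_j1/Q_j<\infty$. The weights $\pi_j\propto\sum_i2^{-|i-j|}/Q_i$ are summable and have consecutive ratios in $[1/2,2]$. They also satisfy $\pi_j\ge c/Q_j$, with $c$ independent of $j$. Take $a=32/\eta$. For $\mu=L=2^{-j}$ we get $j_\star=j$ and $\Gamma=32/\pi_j$, so \eqref{eq:mse} gives the claim.

Conversely, suppose that such schedules exist, with step-sizes at most $\bar a$. Put
\[
R_t=\sum_{u=t}^{T-1}\alpha_{u,T},\qquad I_j=\{t<T:2^j/16<R_t\le2^j/8\}.
\]
The sets $I_j$ are disjoint. Fix $j$ with $2^j\ge32\bar a$. For large $T$ we have $R_0>2^j/8$, since otherwise $x_T$ stays at distance at least $\frac78 2^j$ from the minimizer. Let $s$ be the first index with $R_s\le2^j/8$. Then $R_s>2^j/8-\bar a$, so the step-sizes in $I_j$ sum to at least $2^j/32$.

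Unroll \eqref{eq:low} from $s$, with $\mu=2^{-j}$. Every product of the factors $1-4\mu\alpha_{t,T}$ is at least $1-4\mu R_s\ge1/2$. By Cauchy--Schwarz,
\[
M_T(2^{-j})\ge\frac12\sum_{t\in I_j}\alpha_{t,T}^2\ge\frac{4^j}{2048\,|I_j|}.
\]
Thus $\liminf_T|I_j|/T\ge1/(2048KQ_j)$. Since $\sum_j|I_j|\le T$, the series $\sum_j1/Q_j$ converges.

(c) Let $S_n=\sum_{t=n}^{2n-1}\alpha_t$. Summing \eqref{eq:low} and using Cauchy--Schwarz gives
\[
S_n^2/n\le(1+4\mu S_n)\max_{n\le t\le2n}M_t(\mu).
\]
For polynomial step-sizes $S_n$ has order $n^{1-\delta}$, which proves the second claim.

For the first claim, we may suppose that $tM_t(1)$ is bounded. The display then shows that $S_n\le A$ for all $n\ge1$ and some $A\ge\max\{1,\alpha_0\}$. Hence $\alpha_t\le A$ and $\sum_{t<2^k}\alpha_t\le A(k+1)$. Take $\mu=1/(16A)$. Since $1-u\ge e^{-2u}$ on $[0,1/4]$, \eqref{eq:low} gives $M_{2^k}(\mu)\ge\mu^{-2}e^{-(k+1)/2}$. Therefore $2^kM_{2^k}(\mu)\to\infty$.
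\end{proof}

\section{Conclusion}\label{sec:end}

Under symmetric noise, the last iterate of nonlinear SGD attains the rate $\log(1/\beta)/T$, with no moment assumption and no knowledge of the problem. Without a horizon, the rate $1/t$ still holds at every time. We have not removed the factor $\omega$ at the start of each epoch, and we do not know whether it is necessary. Theorems~\ref{thm:main} and~\ref{thm:any} also leave open the confidence levels outside their stated ranges.

\appendix

\section{Useful Facts}

\begin{fact}[Smoothness]\label{f:smooth}
If $\nabla f$ is $L$-Lipschitz, then $f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\frac L2\|y-x\|^2$. Taking $y=x-\nabla f(x)/L$ gives $\|\nabla f\|^2\le2LF$.
\end{fact}

\begin{fact}[Hoeffding's lemma]\label{f:hoeff}
If $|X|\le b$, then $\E e^{X-\E X}\le e^{b^2/2}$.
\end{fact}

\begin{fact}\label{f:test}
For probability measures $P,Q$ and any event $A$, $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. If $|\log(dP/dQ)|\le b$, then $\mathrm{KL}(P\|Q)\le b^2/2$.
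\end{fact}
\begin{proof}
The first claim is the Bretagnolle--Huber inequality \cite[Chapter~2]{Tsy}. For the second, apply Fact~\ref{f:hoeff} under $P$ to $X=\log(dQ/dP)$, which satisfies $\E_Pe^X=1$.
\end{proof}

\begin{fact}\label{f:flow}
The function $W$ is non-negative, non-decreasing in $v$ and non-increasing in $\tau$. It equals $ve^{-\tau}$ for $v\le\bar v$. For $u,v,\tau\ge0$:
\begin{enumerate}
\item[(i)] $W(u+v,\tau)\le u+W(v,\tau)$;
\item[(ii)] $W(v,\tau)\le ve^{v/\bar v-\tau}$;
\item[(iii)] $v-W(v,\tau)\ge(1-e^{-\tau})\min\{v,\bar v\}$.
\end{enumerate}
\end{fact}
\begin{proof}
Solutions of a scalar Lipschitz differential equation do not cross, so $W$ is non-negative and non-decreasing in $v$. Hence the decrement $v-W(v,\tau)=\int_0^\tau\min\{W(v,s),\bar v\}\,ds$ is non-decreasing in $v$ and in $\tau$. This gives (i). For $v\le\bar v$ the equation is linear, which gives the formula and then (iii). For $v>0$, the derivative of $\log W+W/\bar v$ in $\tau$ is at most $-1$, which gives (ii).
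\end{proof}

\section{Missing Proofs}

\begin{proof}[Proof of Lemma~\ref{lm:phi}]
The second inequality holds with $\sigma=C$ by Fact~\ref{f:hoeff}. For the first, fix a unit vector $v$ and let $q(r)=\ip{\Phi(rv)}v$. Monotonicity of $\Psi$ makes $q$ non-decreasing. It therefore suffices to prove $q(r)\ge\eta r$ for $0\le r\le\xi:=B_0/4$, with $\eta$ independent of $v$.

Since $\Psi$ is odd and $p$ is even,
\[
2q(r)=\int\ip{\Psi(z+rv)-\Psi(z-rv)}v\,p(z)\,dz,
\]
and the integrand is non-negative. Let $b_0=\inf_{\|u\|\ge B_0/2}\ip{\Psi(u)}u$, so that $0<b_0\le CB_0/2$. Let $\mathcal D$ be the ball in $v^\perp$ of radius $b_0/(2C)\le B_0/4$, centered at zero. Write $|\mathcal D|$ for its $(d-1)$-dimensional volume, taken to be $1$ if $d=1$.

For $w\in\mathcal D$, the function $\psi_w(s)=\ip{\Psi(w+sv)}v$ is non-decreasing. With $u=w\pm B_0v/2$,
\[
\pm\tfrac{B_0}2\,\psi_w(\pm B_0/2)=\ip{\Psi(u)}u-\ip{\Psi(u)}w\ge b_0/2.
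\]
Let $b=3B_0/4$, so that $b-r\ge B_0/2$. Restrict the integral to the cylinder $\{w+sv:w\in\mathcal D,\ |s|\le b\}$, on which $p\ge p_0$. This gives
\[
2q(r)\ge p_0\int_{\mathcal D}\Big(\int_{b-r}^{b+r}\psi_w(s)\,ds-\int_{-b-r}^{-b+r}\psi_w(s)\,ds\Big)dw
\ge\frac{4p_0|\mathcal D|b_0}{B_0}\,r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:pot}]
Write $g=\nabla f(x)$ and $y=\sqrt{1+2LF(x)/\xi^2}$. Then $F=V(y+1)/2$ and $\nabla V=g/y$. Fact~\ref{f:smooth} gives $y\ge\max\{1,\|g\|/\xi\}$. Hence $\|\nabla V\|\le\xi$ and $\|\nabla V\|^2\le LV(y+1)/y^2\le2LV$. These imply both Lipschitz claims; for the second, differentiate $\sqrt{V+\epsilon}$ and let $\epsilon\to0$.

Put $D=\eta\min\{\|g\|^2,\xi\|g\|\}/y$. The lower bound on $y$ gives $D\ge\eta\|g\|^2/y^2$. If $2\mu F\le\xi^2$, the PL inequality gives $D\ge2\eta\mu F/y\ge\eta\mu V$. Otherwise $y^2\ge2$, and
\[
D\ge\frac{\eta\xi\sqrt{2\mu F}}y=\eta\xi^2\sqrt{\mu/L}\,\sqrt{1-y^{-2}}\ge\eta\mu\bar v.
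\]
Thus $D\ge4\gamma\min\{V,\bar v\}$ in both cases.

Now take $x=x_t$. Since $V$ is a concave function of $F$ with derivative $1/y\le1$, Fact~\ref{f:smooth} and \eqref{eq:phi} give
\[
V_{t+1}\le V_t+\frac{F(x_{t+1})-F(x_t)}y
\le V_t-\alpha_tD+\frac{\alpha_t}y\ip g{e_t}+\frac{LC^2}2\alpha_t^2.
\]
If $\lambda\nu\alpha_t\le1$, the noise term has conditional log-moment generating function at most
\[
\frac{\lambda^2\alpha_t^2\sigma^2\|g\|^2}{2y^2}\le\frac{\lambda^2\alpha_t^2\nu D}2\le\frac{\lambda\alpha_tD}2.
\]
Since $LC^2/2=\gamma B$, this proves \eqref{eq:drift}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:block}]
Condition on $\F_s$. Put $\theta_t=\gamma\alpha_t\le1$ and $w_t=W(V_s,\sum_{u=s}^{t-1}\theta_u)$. As the flow is non-increasing, $w_t-w_{t+1}\le\theta_t\min\{w_t,\bar v\}$. For all $v,w\ge0$ we have
\[
2\min\{v,\bar v\}-\min\{w,\bar v\}\ge\min\{v-w,\bar v\}.
\]
Indeed, the left side is at least $\min\{v,\bar v\}$ if $v\ge w$, and at least $v-w$ otherwise.

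Let $\lambda=1/(\nu\bar\alpha)$, $H_t=\lambda(V_t-w_t-B\bar\alpha)$ and $\bar H=\lambda(\bar v-B\bar\alpha)$. The condition $\bar\alpha\le\alpha_\star$ gives $\bar H\ge1$. By \eqref{eq:drift} and the two inequalities above,
\[
\E\big[e^{H_{t+1}}\mid\F_t\big]\le\exp\big(H_t-\theta_t\min\{H_t,\bar H\}\big)\le e^{-\theta_t}e^{H_t}+\theta_t.
\]
The last step is immediate if $H_t>\bar H$. Otherwise it follows from the convexity bound $e^{(1-\theta)H}\le(1-\theta)e^H+\theta$.

Now $H_s\le0$, and $\theta\le2(1-e^{-\theta})$ on $[0,1]$. By induction, $\E[e^{H_t}\mid\F_s]\le2$ for $s\le t\le s'$. Markov's inequality gives $\mathbb P(H_{s'}>\ell\mid\F_s)\le2e^{-\ell}$, which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:ladder}]
If $J\le q$, apply Lemma~\ref{lm:block} with $\bar\alpha=2ah_J/n$. Otherwise divide $[s,s')$ into blocks $j=J,\dots,q$. Block $j>q$ is rung $j$. Block $q$ consists of rung $q$ and all later steps before $s'$. Let $X_j$ be the value of the process at the end of block $j$, with $X_{J+1}=V_s$. Put
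\[
\tau_j=\gamma a2^j,\qquad \epsilon_j=\frac{2ah_j}n\big(B+\nu(\ell+j-q)\big).
\]
By Lemma~\ref{lm:block}, the inequalities $X_j\le W(X_{j+1},\tau_j)+\epsilon_j$ hold for all $q\le j\le J$, except with probability at most $\sum_{i\ge0}2e^{-\ell-i}\le4e^{-\ell}$.

On this event, we show by downward induction that $X_j\le w+2\epsilon_j$, where $w=W(V_s,\tau_J)$. This holds for $j=J$. Let $q\le j<J$. Then $\tau_j\ge8$, and $\epsilon_{j+1}\le12\epsilon_j$ because $\ell\ge1$. Condition \eqref{eq:cond} gives $24\epsilon_j/\bar v\le\tau_j/2$. By Fact~\ref{f:flow}(i) and (ii),
\[
X_j\le w+W(24\epsilon_j,\tau_j)+\epsilon_j\le w+24e^{-4}\epsilon_j+\epsilon_j\le w+2\epsilon_j.
\]
The case $j=q$ is the claim.
\end{proof}

\end{document}
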